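# Tight Inapproximability of Sparse and Alternative Subgroup Descriptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgroup discovery looks for a conjunction of feature bounds that singles out one class of a dataset. Bach proved that the problem is $\mathcal{NP}$-hard under a feature-cardinality constraint, as is the search for alternative descriptions of a subgroup, and left approximability open. We prove tight inapproximability results for both problems.

For every $\varepsilon>0$, it is $\mathcal{NP}$-hard to distinguish two kinds of balanced binary datasets with $m$ data objects and at most $m^\varepsilon$ features. In the first kind, a sparse subgroup contains no negative data object and a $1-o(1)$ fraction of the positive ones. In the second kind, the two class counts differ by at most $m^\varepsilon$ in every subgroup, sparse or not. Thus, a normalized weighted relative accuracy of $1-o(1)$ cannot be told apart from $O(m^{\varepsilon-1})$, while a simple baseline reaches $2/m$. This also strengthens the known hardness of maximizing agreement with monomials.

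Under the Exponential Time Hypothesis, the hardness persists with only $2^{(\log\log m)^{1+\varepsilon}}$ features. Finally, if an alternative description must drop $\tau$ of $k_0$ original features, the approximation threshold for its Hamming similarity is exactly $1+\tau/k_0$.

## 1 Introduction

**Motivation.** A subgroup description is a conjunction of intervals on features. Such descriptions are easy to read, particularly if they involve few features. In the experiments of Bach [1], fast heuristics often found descriptions of nearly optimal quality. This raises the question of whether any efficient method can guarantee such quality, at least if the data contains a very pronounced subgroup.

**Problem statement.** We study the worst-case approximability of the three problems in [1]. The first is to maximize weighted relative accuracy (WRAcc) on a dataset with $m$ data objects and $n$ features. The second adds the constraint that at most $k$ features are used. The third is to reproduce the members of a given subgroup while giving up some of its features.

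**Related work.** Bach [1] proves that solving the second and third problem exactly is $\mathcal{NP}$-hard. His open questions include approximation guarantees, the unconstrained problem, and alternatives that overlap with the original or have no cardinality constraint.

Learning theory offers stronger results for the first problem, since subgroups on binary data are monomials. Feldman [9] showed that it is $\mathcal{NP}$-hard to reach accuracy $1/2+\varepsilon$ with a monomial even if accuracy $1-\varepsilon$ is possible. Under a stronger assumption, $\varepsilon$ may tend to zero, though more slowly than any inverse polynomial [9, 10]. To our knowledge, these are the largest published gaps for the problem.

**Contributions.** This article makes three contributions.

First, we prove a gap with the optimal exponent (Proposition 11). Suppose that a subgroup with at most $k$ features is almost perfect. It is then still $\mathcal{NP}$-hard to find any subgroup whose positive and negative members differ in number by more than $m^\varepsilon$. The reduction is deterministic and uses $n\le m^\varepsilon$ features. Baselines show that the resulting inapproximability factor $m^{1-\varepsilon}$ is tight up to the $\varepsilon$.

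Second, we show that almost polylogarithmically many features suffice to exclude even quasi-polynomial algorithms, assuming the Exponential Time Hypothesis (Proposition 12). With polylogarithmically many features, exhaustive search is quasi-polynomial.

Third, we determine the approximation threshold for an alternative description, for every permitted overlap and with or without a cardinality constraint (Proposition 14).

**Comparison of results.** Table 1 compares the results in terms of classification accuracy. Since $n\le m^\varepsilon$, our main result excludes accuracy $1/2+n^{-C}$ for every constant $C$, assuming only $\mathcal P\ne\mathcal{NP}$.

*Table 1: Hardness results for subgroups on binary data. The constant $\varepsilon>0$ is arbitrary.*

| Result | Accuracy that exists | Hard task | Assumption |
|---|---|---|---|
| [1] | $1$, with $k$ features | reach $1$ with $k$ features | $\mathcal P\ne\mathcal{NP}$ |
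| [9] | $1-\varepsilon$ | exceed $\frac12+\varepsilon$ | $\mathcal P\ne\mathcal{NP}$ |
| [9, 10] | $1-2^{-(\log n)^{1-\varepsilon}}$ | exceed $\frac12+2^{-(\log n)^{1-\varepsilon}}$ | $\mathcal{NP}$ not in randomized quasi-polynomial time |
| Prop. 11 | $1-2^{-(\log m)^{1-\varepsilon}}$ | exceed $\frac12+m^{\varepsilon-1}$, with $n\le m^\varepsilon$ | $\mathcal P\ne\mathcal{NP}$ |
| Prop. 12 | $1-1/\log m$ | exceed $\frac12+m^{\varepsilon-1}$, with $n\le 2^{(\log\log m)^{1+\varepsilon}}$ | Exponential Time Hypothesis |

**Outline.** Section 2 fixes notation and states the results that we import. Section 3 gives three baselines. Section 4 presents the reduction and the hardness results. Section 5 discusses earlier work and the origins of our techniques. Section 6 concludes. All proofs are in Appendix A.

## 2 Fundamentals

This section defines the optimization problems (cf. Section 2.1) and states two tools from complexity theory (cf. Section 2.2). Logarithms have base 2, and $[q]=\{1,\dots,q\}$.

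### 2.1 Problems of Subgroup Discovery

**Dataset.** Following [1], a dataset is a matrix $X\in\mathbb R^{m\times n}$ with a target $y\in\{0,1\}^m$. Rows are data objects and may repeat. Columns are features. There are $m^+$ positive data objects ($y_i=1$) and $m^-$ negative ones. A dataset is *binary* if all entries are 0 or 1, and *balanced* if $m^+=m^-$.

**Definition 1 (Subgroup).** A *subgroup* $B$ is given by one closed, possibly unbounded, interval per feature. Its *members* are the data objects whose values lie in all these intervals. A feature is *selected* if its interval excludes at least one data object. A *feature-cardinality constraint* permits at most $k\ge1$ selected features.

**Subgroup quality.** Let $B$ have $m_B$ members, of which $m_B^+$ are positive and $m_B^-$ negative. For $\theta\in(0,1]$, the quality functions of Klösgen [18] are
$$
Q_\theta(B)=\Big(\frac{m_B}{m}\Big)^{\theta}\Big(\frac{m_B^+}{m_B}-\frac{m^+}{m}\Big),
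$$
with value 0 if $m_B=0$. The function $Q_1$ is WRAcc [20]. It is linear in the membership vector of $B$. Its normalized version is $\mathrm{nWRAcc}(B)=m_B^+/m^+-m_B^-/m^-\in[-1,1]$.

We call $d(B)=m_B^+-m_B^-$ the *surplus* of $B$. On a balanced dataset,
$$
\mathrm{nWRAcc}(B)=\frac{2d(B)}{m},\qquad \text{accuracy}(B)=\frac12+\frac{d(B)}{m},\qquad Q_\theta(B)=\frac{d(B)}{2m^\theta m_B^{1-\theta}}. \tag{1}
$$

**Alternatives.** We use the deselection dissimilarity and the normalized Hamming similarity from [1], for one alternative.

**Definition 2 (Alternative subgroup description).** Let an *original* subgroup with $k_0$ selected features and an integer $1\le\tau\le k_0$ be given. An *alternative* is a subgroup in which at least $\tau$ of these features are not selected. Its *similarity*, which is to be maximized, is the fraction of data objects on whose membership it agrees with the original.

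### 2.2 Tools from Complexity Theory

We reduce from 3-SAT. Throughout, $\nu$ is the length of the formula and $\ell=\log\nu$. By padding, we assume that $\nu$ is sufficiently large. The Exponential Time Hypothesis [15] implies that 3-SAT cannot be solved in time $2^{\nu^{o(1)}}$, which is the only consequence we use.

**Probabilistically checkable proofs (PCPs).** The first tool is due to Dinur, Fischer, Kindler, Raz, and Safra [5]; see also [6, Theorem 1.5].

**Proposition 1 (Low-error PCP [5]).** *For every constant $\gamma\in(0,1)$, there are a constant $r$ and a polynomial-time map from formulas to systems of constraints with the following properties. Each constraint involves at most $r$ variables, which range over an alphabet $\Sigma$ of size $2^{O(\ell^{1-\gamma})}$. If the formula is satisfiable, some assignment satisfies all constraints. Otherwise, every assignment satisfies at most a fraction $\delta=2^{-\ell^{1-\gamma}}$ of them.*

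**Dispersers.** The second tool is due to Zuckerman [25].

**Proposition 2 (Linear-degree dispersers [25]).** *For every constant $\alpha\in(0,1)$, there are constants $c,C>0$ such that the following holds for all sufficiently large $a$ and all $\rho\in[2^{-ca},1/2]$. There is a polynomial-time computable function $\mathrm{Dis}:\{0,1\}^a\times[D]\to\{0,1\}^{a'}$ with $a'\ge ca$ and $D\le Ca/\log(1/\rho)$ such that every set $Y$ of at least $2^{\alpha a}$ strings satisfies $|\mathrm{Dis}(Y\times[D])|\ge\rho\,2^{a'}$.*

We use this result in the following form. Let $\Omega$ be a set of size at most $2^{ca}$, and reduce the outputs of $\mathrm{Dis}$ modulo $|\Omega|$. Each element of $\Omega$ then has at most $2\cdot2^{a'}/|\Omega|$ preimages in $\{0,1\}^{a'}$. Hence, every string in $\{0,1\}^a$ receives a *list* of $D$ elements of $\Omega$, and for every $\Omega'\subseteq\Omega$,
$$
|\Omega'|<\tfrac{\rho}{2}\,|\Omega|\quad\Longrightarrow\quad\text{fewer than }2^{\alpha a}\text{ strings have their whole list in }\Omega'. \tag{2}
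$$

## 3 Baselines

This section gives elementary guarantees for subgroup discovery (cf. Section 3.1) and for alternatives (cf. Section 3.2). Section 4 will show that they are essentially optimal. Appendix A.1 contains the proofs.

### 3.1 Baselines for Subgroup Discovery

Without constraints, one can try each *point subgroup*, i.e., each subgroup whose intervals collapse to the feature values of one data object.

**Proposition 3 (Guarantee without constraints).** *For every dataset and every $\theta\in(0,1]$, the best point subgroup approximates the maximum of $Q_\theta$ within a factor of $m^\theta$.*

A point subgroup may need many features. Under a cardinality constraint, we use linear algebra instead.

**Proposition 4 (Guarantee with feature-cardinality constraint).** *Given a dataset and $k$, one can find in polynomial time a subgroup with at most $k$ selected features and positive WRAcc, provided that one exists. On a balanced dataset, this subgroup has $\mathrm{nWRAcc}\ge2/m$ and is therefore an $(m/2)$-approximation.*

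### 3.2 Baseline for Alternatives

Two obvious alternatives are the empty subgroup and the original description with $\tau$ of its intervals removed.

**Proposition 5 (Guarantee for alternatives).** *If $n>k_0$, one can find in polynomial time an alternative with at most $\max(1,k_0-\tau)$ selected features and similarity at least $k_0/(k_0+\tau)$.*

## 4 Hardness of Approximate Subgroup Discovery

We first define the gap that we aim for (cf. Section 4.1) and construct the hard datasets (cf. Section 4.2). We then derive the results for subgroup discovery (cf. Section 4.3) and for alternative descriptions (cf. Section 4.4).

### 4.1 Concept

**Definition 3 (Separable and flat datasets).** Consider a balanced binary dataset together with a threshold $k$.

- It is *$\eta$-separable* if some subgroup with at most $k$ selected features contains no negative data object and at least $(1-\eta)m^+$ positive ones.
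- It is *$\varepsilon$-flat* if every subgroup $B$, with any number of selected features, satisfies $|d(B)|\le m^\varepsilon$.

In the first case, the best nWRAcc is at least $1-\eta$. In the second case, it is at most $2m^{\varepsilon-1}$.

Flatness is a strong requirement. Even with random labels, a large subgroup typically has a surplus of order $\sqrt m$ in absolute value. We therefore need exact cancellation rather than independent sampling.

Our dataset consists of many small *blocks*, each with equally many positive and negative data objects. If the formula is unsatisfiable, any subgroup has surplus exactly zero on all but very few blocks. One of two mechanisms causes this. Either the subgroup is so restrictive that it has no members in these blocks, or it examines too few positions of a block to tell the two classes apart.

### 4.2 Construction

Fix constants $\alpha,\gamma\in(0,1/5]$, and let $c$ be the constant of Proposition 2 for $\alpha$. Set
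$$
q=2^{\lceil \ell^{1-2\gamma}\rceil}.
$$
The construction has one further parameter, a power of two $t$ with $t_0\le t\le q^{1/4}$. The constant $t_0$ is chosen in Equation (3). Hidden constants may depend on $\alpha$ and $\gamma$ but not on $t$.

#### 4.2.1 Covering Instance

We first turn the PCP into a covering problem, following Dinur and Safra [7] (cf. Appendix A.2 for the proof). A set $W$ *covers* a family of sets if some member of the family is a subset of $W$.

**Proposition 6 (Covering instance).** *From the formula, one can compute in polynomial time an integer $w\ge\nu$, a power of two $L=2^{\Theta(\ell^{1-\gamma})}$, a set $U$ with $|U|\le w^2$, and families $F_1,\dots,F_K$. Each family consists of at most $2^{O(\ell^{1-\gamma})}$ nonempty subsets of $U$, each of size at most $r$. Further:*

(a) *If the formula is satisfiable, some $W\subseteq U$ with $|W|\le w$ covers all families.*

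(b) *Otherwise, every $W\subseteq U$ with $|W|\le Lw$ covers fewer than $K/L$ families.*

#### 4.2.2 Features

Choose a power of two $N$ with $\nu\le N\le\nu^{O(1)}$ and $N^c\ge\max(K,L)$. Identify the field $\mathbb F_N$ with the strings of length $\log N$. Apply Proposition 2 with $\Omega=[K]$ and $\rho=2/L$. Each $e\in\mathbb F_N$ receives a list $\kappa(e,1),\dots,\kappa(e,D_1)\in[K]$, where $D_1=O(\ell^\gamma)$.

**Definition 4 (Features and groups).** The *group* $G_e$ consists of all tuples $j=(e,f_1,\dots,f_{D_1})$ with $f_i\in F_{\kappa(e,i)}$. These tuples, over all $e\in\mathbb F_N$, are the *features*. The *support* of $j$ is $f_1\cup\dots\cup f_{D_1}\subseteq U$.

The groups partition the features. Every support is nonempty and has size at most $\Delta=rD_1=O(\ell^\gamma)$. The disperser makes the gap of Proposition 6 polynomial (cf. Appendix A.3 for the proof):

**Proposition 7 (Properties of groups).** *There are $n\le\nu^{O(1)}$ features. Further:*

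(a) *If the formula is satisfiable, there is a set $W$ with $|W|\le w$ such that every group has a feature whose support lies in $W$.*

(b) *Otherwise, for every $W$ with $|W|\le Lw$, fewer than $N^\alpha$ groups have a feature whose support lies in $W$.*

#### 4.2.3 Blocks and Masks

Let $P$ be the largest power of two with $P\le Lw/4$. Then $P>Lw/8\ge w$, so we may regard $U$ as a subset of the plane $\mathbb F_P^2$. Let $H$ be the set of all $P^3$ affine functions $\mathbb F_P^2\to\mathbb F_P$. Since $n$ and $P$ are polynomial in $\nu$ and $N\ge\nu$, there is a constant $t_0$ such that every $t\ge t_0$ satisfies
$$
n\le N^{\alpha t},\qquad P^3\le N^{\alpha t},\qquad P^3\le N^{ct}. \tag{3}
$$

Let $\Phi$ be the set of the $N^t$ polynomials over $\mathbb F_N$ of degree less than $t$, identified with the strings of length $t\log N$. Apply Proposition 2 with $\Omega=H$ and $\rho=1/2$. Each $\varphi\in\Phi$ receives a list $h_{\varphi,1},\dots,h_{\varphi,D_2}\in H$, where $D_2=O(t\ell)$.

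**Definition 5 (Blocks and masks).** A *block* is a pair $\beta=(\varphi,g)\in\Phi\times H$. Its polynomial is
$$
R_\beta=\prod_{i=1}^{D_2}(h_{\varphi,i}+g).
$$
Its *mask* $A_\beta$ is the set of features whose support contains a zero of $R_\beta$.

The features in the mask will have value 1 throughout the block. Parts (a) and (b) of the next statement control subgroups that require features to be 0. Part (c) controls subgroups that require features to be 1 (cf. Appendix A.4 for the proof).

**Proposition 8 (Properties of masks).** *Let $W\subseteq U$.*

(a) *If $|W|\le w$, then $R_\beta$ has a zero in $W$ for at most a fraction $8D_2/L$ of the blocks.*

(b) *If $|W|>Lw$, then $R_\beta$ has a zero in $W$ for all but at most $N^{\alpha t}P^3$ blocks.*

(c) *Let blocks $\beta_1,\dots,\beta_M$ and features $j_1,\dots,j_M$ satisfy $j_i\notin A_{\beta_i}$ for all $i$, and $j_l\in A_{\beta_i}$ for all $i<l$. Then $M\le(D_2+1)^{2\Delta}$.*

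#### 4.2.4 Patterns

The data objects in a block correspond to subsets of $[q]$, which we call *patterns*. Testing whether a pattern is empty almost reveals its class, while any $t$ positions reveal nothing (cf. Appendix A.5 for the proof). This is a small-support version of known constructions (cf. Section 5.3).

**Proposition 9 (Patterns).** *Let $q$ and $t$ be powers of two with $q>4t^2$. In time $q^{O(t)}$, one can construct multisets $\Xi^+$ and $\Xi^-$ of subsets of $[q]$, both of the same size $s$ with $1\le s\le q^{4t}$, such that:*

(a) *No member of $\Xi^-$ is empty, and at least a fraction $1-8t^2/q$ of the members of $\Xi^+$ are empty.*

(b) *For every $I\subseteq[q]$ with $|I|\le t$, the multisets $\{\xi\cap I:\xi\in\Xi^+\}$ and $\{\xi\cap I:\xi\in\Xi^-\}$ coincide.*

The hypothesis holds for our parameters because $t\le q^{1/4}$.

#### 4.2.5 Complete Dataset

Fix distinct elements $z_1,\dots,z_q\in\mathbb F_N$. In block $(\varphi,g)$, position $i$ of a pattern stands for the group $G_{\varphi(z_i)}$.

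**Definition 6 (Constructed dataset).** For every block $\beta=(\varphi,g)$, there is one positive data object for each $\xi\in\Xi^+$ and one negative data object for each $\xi\in\Xi^-$, counted with multiplicity. This data object has value 1 on the features in
$$
A_\beta\ \cup\ \bigcup_{i\in\xi}G_{\varphi(z_i)}
$$
and value 0 on all other features. The cardinality threshold is $k=N$.

The dataset is balanced and binary, with $m=2sN^tP^3$ data objects. Its analysis is the core of this article (cf. Appendix A.6 for the proof):

**Proposition 10 (Properties of the reduction).** *The dataset can be constructed in time $\nu^{O(t)}$. It satisfies $\log m=\Theta(t\ell)$, $n\le\nu^{O(1)}$, and $n\le m^\alpha$. If the formula is satisfiable, the dataset is $q^{-1/3}$-separable. Otherwise, it is $4\alpha$-flat.*

### 4.3 Time Complexity

**NP-hardness.** A constant $t$ gives our main result (cf. Appendix A.7 for the proof):

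**Proposition 11 (Main result: hardness of separable versus flat).** *For every constant $\varepsilon\in(0,1)$, the following task is $\mathcal{NP}$-hard under deterministic polynomial-time many-one reductions. Given a balanced binary dataset with $n\le m^\varepsilon$ and a threshold $k$, distinguish the case that it is $2^{-(\log m)^{1-\varepsilon}}$-separable from the case that it is $\varepsilon$-flat.*

The first case respects the cardinality constraint, while the second case concerns all subgroups. Hence, the hardness applies to the constrained problem, to the unconstrained problem, and to algorithms that may violate the constraint arbitrarily.

Neither case can be made exact. Perfect subgroups, if they exist, can be found in time $O(mn)$ without the constraint [1], so $\eta=0$ is easy. Further, Proposition 4 finds a subgroup of positive surplus whenever a feasible one exists.

Flatness also limits models that combine many disjoint subgroups. The leaves of a decision tree are such subgroups. By Equation (1), every tree with at most $m^{1-2\varepsilon}$ leaves therefore has accuracy at most $1/2+m^{-\varepsilon}$ in the second case. In the first case, a tree with at most $m^\varepsilon+1$ leaves has accuracy $1-o(1)$.

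**Few features.** A large $t$ increases $m$ without changing $n$ (cf. Appendix A.7 for the proof):

**Proposition 12 (Hardness with almost polylogarithmically many features).** *Assume the Exponential Time Hypothesis, and let $\varepsilon\in(0,1)$ be constant. No algorithm with runtime $2^{(\log m)^{O(1)}}$ distinguishes $(1/\log m)$-separable from $\varepsilon$-flat datasets, even if $n\le2^{(\log\log m)^{1+\varepsilon}}$.*

Exhaustive search evaluates $O(m^{2n})$ subgroups [1], which is quasi-polynomial for $n=2^{O(\log\log m)}$. Thus, the exponent $1+\varepsilon$ cannot be replaced by 1.

**Approximation factor.** The gap transfers to all functions $Q_\theta$ (cf. Appendix A.8 for the proof):

**Proposition 13 (Inapproximability of subgroup discovery).** *For all constants $0<\varepsilon<\theta\le1$, it is $\mathcal{NP}$-hard to approximate the maximum of $Q_\theta$ within a factor of $m^{\theta-\varepsilon}$, with or without a feature-cardinality constraint. In particular, WRAcc is $\mathcal{NP}$-hard to approximate within $m^{1-\varepsilon}$.*

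Without constraints, the exponent $\theta$ is optimal by Proposition 3. With a cardinality constraint, the exponent is optimal for WRAcc on balanced datasets by Proposition 4. Neither problem is in $\mathcal{APX}$ unless $\mathcal P=\mathcal{NP}$, which answers a question in [1].

### 4.4 Alternative Subgroup Descriptions

For alternatives, the baseline from Section 3.2 is optimal up to an additive term $m^{\varepsilon-1}$ (cf. Appendix A.9 for the proof):

**Proposition 14 (Inapproximability of alternative subgroup descriptions).** *Fix integers $1\le\tau\le k_0$ and $\varepsilon\in(0,1)$. Given a binary dataset and an original subgroup with $k_0$ selected features, it is $\mathcal{NP}$-hard to distinguish the following cases:*

(a) *Some alternative selects at most $m^\varepsilon$ features, none of them original, and has similarity at least $1-2^{-(\log m)^{1-\varepsilon}}$.*

(b) *Every alternative, with any number of selected features, has similarity at most $\dfrac{k_0}{k_0+\tau}+m^{\varepsilon-1}$.*

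*This holds even if the members of the original subgroup are exactly the positive data objects.*

By Propositions 5 and 14, the approximation factor $1+\tau/k_0$ is achievable, and every smaller constant is $\mathcal{NP}$-hard to achieve. If no original feature may be reused, this threshold is 2.

## 5 Related Work

We compare our results with earlier work on subgroups and boxes (cf. Section 5.1) and on agnostic learning (cf. Section 5.2). We then attribute the techniques that we use (cf. Section 5.3).

### 5.1 Subgroups and Boxes

**Subgroup discovery.** Our starting point is Bach [1], who introduced the problem of alternative subgroup descriptions. His hardness proofs adapt a set-cover reduction of Boley and Grosskreutz [4]. They ask whether a perfect solution with $k$ features exists, a question that becomes easy without the cardinality constraint. Yang et al. [24] show $\mathcal{NP}$-hardness of a different task, which maximizes Kullback–Leibler divergence over unions of regions subject to a support threshold.

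**Red-blue discrepancy.** The quantity $\max_B|d(B)|$ is the red-blue discrepancy of a point set with respect to boxes. Giannopoulos et al. [13] prove that computing it is $\mathcal{NP}$-hard and W[1]-hard in the dimension. Backurs et al. [2] give tight conditional runtime bounds for maximum-weight boxes. These results concern exact computation. Proposition 11 shows that it is $\mathcal{NP}$-hard to distinguish discrepancy $(1/2-o(1))m$ from discrepancy at most $m^\varepsilon$.

### 5.2 Agnostic Learning

**Monomials.** Kearns and Li [16] proved that maximizing agreement with a monomial is $\mathcal{NP}$-hard. The closest predecessors of our result are those of Feldman [9] and Feldman, Gopalan, Khot, and Ponnuswami [10]. Proposition 11 implies both of their gaps in Table 1. It lowers the advantage over $1/2$ to $m^{\varepsilon-1}$ and requires only $\mathcal P\neq\mathcal{NP}$.

**Other hypothesis classes.** For constant gaps, hardness is also known if the algorithm may output a CNF of constant width [17] or a halfspace [11]. Our results do not cover these classes. Hirahara [14] and Koch, Strassle, and Tan [19] obtain very small advantages on succinctly described distributions. Their targets are parities and decision trees, respectively, and their statements restrict the size or depth of the hypothesis. Here, the target is a conjunction, the dataset is explicit, and the length of the output conjunction is unrestricted.

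### 5.3 Proof Techniques

Proposition 6 follows the reduction of Dinur and Safra [7], which Hirahara [14] also uses for learning. Proposition 7 is the construction of Feige et al. [8], amplified with dispersers as in Zuckerman [25].

The patterns in Proposition 9 reflect that the OR function has approximate degree $\Theta(\sqrt q)$ [21]. Bogdanov et al. [3] study such pairs of distributions under the name of bounded indistinguishability. Feldman et al. [11] use a pair with four matching moments in their hardness proof, and interpolation at squares appears in Špalek's dual polynomial for OR [23].

Proposition 8(c) uses the linear-algebra method known from skew set-pair inequalities [12]. Proposition 4 maintains a basis in the manner of Raz and Shpilka [22].

Our addition is the block structure. It places the patterns along Reed–Solomon codewords and attaches algebraic masks to them. This yields exact cancellation on all but $m^\varepsilon$ data objects, simultaneously for lower and upper bounds on features.

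## 6 Conclusions and Future Work

### 6.1 Conclusions

We strengthened the $\mathcal{NP}$-hardness of sparse and alternative subgroup descriptions to tight inapproximability. In the worst case, an almost perfect subgroup does not help an efficient algorithm to beat elementary baselines by more than a factor of $m^\varepsilon$. Unless $\mathcal P=\mathcal{NP}$, any explanation of the success of heuristics must therefore use properties of the data beyond the existence of a good subgroup.

### 6.2 Future Work

**Closeness to perfection.** The good subgroup in Proposition 11 may miss a fraction $2^{-(\log m)^{1-\varepsilon}}$ of the positive data objects. This value comes from Proposition 1. We did not obtain $\mathcal{NP}$-hardness with an inverse-polynomial fraction.

**Feature cardinality.** Our threshold $k$ grows with the input. One could ask for the best approximation factor in time $f(k)\cdot(mn)^{O(1)}$. One could also try to extend the factor $O(m)$ of Proposition 4 to unbalanced datasets.

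**Sets of subgroups.** Flatness controls unions of disjoint subgroups. Our argument does not control unions of polynomially many overlapping subgroups.

## A Appendix: Proofs

The proofs follow the order of the statements.

### A.1 Proofs of Propositions 3, 4, and 5

*Proof of Proposition 3.* Partition the data objects into classes with identical feature values. These classes are the member sets of the point subgroups. Let class $i$ contain a fraction $x_i$ of the data objects and have WRAcc $g_i$. Its quality is $Q_\theta=g_ix_i^{\theta-1}$. Let $Q^*$ be the largest of these values. Since $\sum_i g_i=0$, we have $Q^*\ge0$.

A nonempty subgroup $B$ is a union of $u\le m$ classes, with total fraction $x$. Summing over these classes and using concavity gives
$$
\mathrm{WRAcc}(B)=\sum_i g_i\le Q^*\sum_i x_i^{1-\theta}\le Q^*u^\theta x^{1-\theta}.
$$
Hence, $Q_\theta(B)\le m^\theta Q^*$. ∎

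*Proof of Proposition 4.* Let $\mathcal I$ consist of the subgroups that restrict at most one feature, with bounds that are values of this feature or infinite. This family has polynomial size.

Let $\mathcal B_0$ contain only the unrestricted subgroup. Obtain $\mathcal B_{l+1}$ from $\{B\cap I:B\in\mathcal B_l,\ I\in\mathcal I\}$ by keeping a subfamily whose membership vectors form a basis of the span of the whole family. Then $|\mathcal B_l|\le m$, and each subgroup in $\mathcal B_l$ restricts at most $l$ features. Intersecting with a fixed $I$ acts linearly on membership vectors. By induction, the span of $\mathcal B_l$ thus contains the membership vector of every subgroup with at most $l$ selected features.

We may assume $k\le n$, so $\mathcal B_k$ is computable in polynomial time. Suppose that a feasible subgroup has positive WRAcc. By linearity, some $B\in\mathcal B_k$ has nonzero WRAcc. If this value is positive, return $B$.

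Otherwise, order the at most $2k$ one-sided conditions of $B$, and partition the non-members by the first condition that they violate. Each part is the member set of a subgroup that restricts only features restricted by $B$. The WRAcc values of $B$ and these parts sum to zero, so one part has positive WRAcc. Return this part.

On a balanced dataset, positive WRAcc means $d\ge1$, and hence $\mathrm{nWRAcc}\ge2/m$. ∎

*Proof of Proposition 5.* Let the original subgroup have $u$ members. For the first candidate, take one feature that the original does not select, and restrict it to an interval containing none of its values. This alternative is empty and disagrees with the original on $u$ data objects.

For the second candidate, assign each non-member to one original feature that excludes it. Remove the intervals of the $\tau$ original features with the fewest assigned data objects. Only data objects assigned to these features can enter the subgroup. Thus, there are at most $\tau(m-u)/k_0$ disagreements.

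The smaller of $u$ and $\tau(m-u)/k_0$ is at most $\tau m/(k_0+\tau)$. ∎

### A.2 Proof of Proposition 6

*Proof.* Take the system from Proposition 1. By repeating all constraints equally often, we may assume that there are $K_0\ge\nu$ constraints. We may also assume that each constraint has between 1 and $r$ distinct variables and that each variable occurs in some constraint.

**Bounding occurrences.** Let variable $v$ occur in $d_v$ constraints, and set $w=\sum_vd_v$. Then $K_0\le w\le rK_0$. Replace $v$ by $d_v$ *copies* $(v,0),\dots,(v,d_v-1)$. For each constraint on variables $v_1,\dots,v_{r'}$ and each vector $(i_1,\dots,i_r)\in[K_0]^r$, create the same constraint on the copies $(v_l,\ i_l\bmod d_{v_l})$, $l\in[r']$. This gives $K=K_0^{r+1}$ new constraints.

A satisfying assignment extends to the copies. Conversely, take any assignment to the copies. For each $v$ independently, draw $i\in[K_0]$ uniformly and give $v$ the value of $(v,\ i\bmod d_v)$. The expected fraction of satisfied old constraints equals the fraction of satisfied new constraints. Hence, the bound $\delta$ carries over to the new system.

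The fraction of new constraints that contain a given copy of $v$ is at most
$$
\frac{d_v}{K_0}\cdot\frac{\lceil K_0/d_v\rceil}{K_0}\le\frac{2}{K_0}\le\frac{2r}{w}.
$$

**The instance.** Let $U$ be the set of pairs of a copy and a value in $\Sigma$. Then $|U|=w|\Sigma|\le w^2$. Let $F_\kappa$ consist of the satisfying assignments of the $\kappa$-th new constraint, each written as a subset of $U$. Then $|F_\kappa|\le|\Sigma|^r$. Let $L$ be the largest power of two with $L\le\delta^{-1/(3r+2)}$. A satisfying assignment to all copies is a set of size $w$ that covers every family. This proves (a).

**Unsatisfiable formulas.** Let $|W|\le Lw$. Call a copy *heavy* if $W$ contains more than $L^3$ values for it. There are at most $w/L^2$ heavy copies, so at most a fraction $2r/L^2$ of the constraints contain one.

Give each copy an independent uniform value among those that $W$ contains for it, or an arbitrary value if there is none. If a constraint has no heavy copy and $W$ covers its family, it is satisfied with probability at least $L^{-3r}$. The fraction of such constraints is therefore at most $\delta L^{3r}\le L^{-2}$. In total, $W$ covers at most a fraction $(2r+1)/L^2<1/L$ of the families. This proves (b). ∎

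### A.3 Proof of Proposition 7

*Proof.* Each of the $N$ groups has at most $2^{O(\ell^{1-\gamma})\cdot D_1}=2^{O(\ell)}$ features, so $n\le\nu^{O(1)}$.

Group $G_e$ has a feature with support in $W$ if and only if $W$ covers all families $F_{\kappa(e,1)},\dots,F_{\kappa(e,D_1)}$. Thus, (a) follows from Proposition 6(a).

For (b), let $\Omega'$ be the set of indices of the covered families. Proposition 6(b) gives $|\Omega'|<K/L=(\rho/2)K$. By Equation (2), fewer than $N^\alpha$ lists lie in $\Omega'$. ∎

### A.4 Proof of Proposition 8

*Proof.* The values of a uniformly random $h\in H$ at distinct points of $\mathbb F_P^2$ are uniform and pairwise independent.

(a) Fix $\varphi$ and draw $g$ uniformly. Each function $h_{\varphi,i}+g$ is then uniform in $H$. By the union bound, $R_\beta$ has a zero in $W$ with probability at most $D_2w/P\le8D_2/L$.

(b) For uniform $h\in H$, the number of zeros of $h$ in $W$ has mean $|W|/P>4$, and its variance is at most this mean. By Chebyshev's inequality, $h$ has no zero in $W$ with probability at most $P/|W|<1/4$.

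Now fix $g$, and let $\Omega'$ be the set of all $h$ such that $h+g$ has no zero in $W$. Then $|\Omega'|<|H|/4$. The polynomial $R_{(\varphi,g)}$ has no zero in $W$ exactly if the whole list of $\varphi$ lies in $\Omega'$. By Equation (2), this holds for fewer than $N^{\alpha t}$ polynomials $\varphi$. Summing over the $P^3$ choices of $g$ proves the claim.

(c) Write the support of a feature $j$ as a sequence of exactly $\Delta$ points of $\mathbb F_P^2$, repeating points if necessary. Let $v_j\in\mathbb F_P^{2\Delta}$ be their concatenation. For a block $\beta$, define
$$
\Pi_\beta(x_1,y_1,\dots,x_\Delta,y_\Delta)=\prod_{u=1}^{\Delta}R_\beta(x_u,y_u).
$$
Then $\Pi_\beta(v_j)\ne0$ if and only if $j\notin A_\beta$. By assumption, the matrix $\big(\Pi_{\beta_i}(v_{j_l})\big)_{i,l\in[M]}$ is triangular with nonzero diagonal. Hence, $\Pi_{\beta_1},\dots,\Pi_{\beta_M}$ are linearly independent.

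Each of these polynomials has degree at most $D_2$ in each of the $2\Delta$ variables. Such polynomials form a vector space of dimension $(D_2+1)^{2\Delta}$. ∎

### A.5 Proof of Proposition 9

*Proof.* We construct a signed weight function on the subsets of $[q]$ and split it into its positive and negative part.

**Interpolation.** For $l\in[t]$, set
$$
p_l=\frac{l^2}{t^2},\qquad \lambda_l=\prod_{u\in[t]\setminus\{l\}}\frac{u^2}{u^2-l^2}=(-1)^{l-1}\frac{2\,(t!)^2}{(t-l)!\,(t+l)!},\qquad \omega_l=\frac{\lambda_l}{p_l}.
$$
The closed form follows from $\prod_{u\ne l}|u-l|=(l-1)!\,(t-l)!$ and $\prod_{u\ne l}(u+l)=(t+l)!/(2l\cdot l!)$. It shows $|\lambda_l|\le2$, and therefore
$$
\sum_l|\omega_l|\le2t^2\sum_l l^{-2}\le4t^2.
$$
Further, $(2t)!\,\omega_l=\pm2t^2(t!/l)^2\binom{2t}{t+l}$ is an integer.

Let $E$ be a real polynomial of degree at most $t$. Lagrange interpolation of $(E(p)-E(0))/p$ at the nodes $p_1,\dots,p_t$, evaluated at 0, gives
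$$
E'(0)=\sum_{l=1}^t\omega_l\big(E(p_l)-E(0)\big). \tag{4}
$$

**The weight function.** Identify $[q]$ with $\mathbb F_q$. Choose sets $J_l\subseteq\mathbb F_q$ of size $p_lq$, which is an integer. Let $\pi_l$ be the distribution of $\{i:\psi(i)\in J_l\}$, where $\psi$ is a uniformly random polynomial over $\mathbb F_q$ of degree less than $t$. Under $\pi_l$, any $t$ positions are included independently, each with probability $p_l$. All probabilities of $\pi_l$ are multiples of $q^{-t}$. Define
$$
\mu(\xi)=q\cdot\mathbf 1[\xi=\emptyset]-\mathbf 1[|\xi|=1]+\sum_{l=1}^t\omega_l\big(\pi_l(\xi)-\mathbf 1[\xi=\emptyset]\big).
$$

Let $f(\xi)$ depend only on $\xi\cap I$, where $|I|\le t$. Let $E(p)$ be the expectation of $f$ if all positions are included independently with probability $p$. This is a polynomial of degree at most $t$. It satisfies $E(0)=f(\emptyset)$ and $E'(0)=\sum_{i\in[q]}\big(f(\{i\})-f(\emptyset)\big)$. Further, $E(p_l)$ is the expectation of $f$ under $\pi_l$. Equation (4) now yields
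$$
\sum_\xi\mu(\xi)f(\xi)=-E'(0)+\sum_{l=1}^t\omega_l\big(E(p_l)-E(0)\big)=0. \tag{5}
$$

**The multisets.** With $\Lambda=(2t)!\,q^t$, all values $\Lambda\mu(\xi)$ are integers. Put $\xi$ into $\Xi^+$ if $\mu(\xi)>0$ and into $\Xi^-$ if $\mu(\xi)<0$, with multiplicity $\Lambda|\mu(\xi)|$. Equation (5) with $f=1$ shows that both multisets have the same size $s$. Equation (5) with $f(\xi)=\mathbf 1[\xi\cap I=I']$, for each $I'\subseteq I$, proves (b).

We have $\mu(\emptyset)\ge q-4t^2>0$, so $\emptyset\notin\Xi^-$. We also have $\sum_\xi|\mu(\xi)|\le2q+8t^2$, so $s\le\Lambda(q+4t^2)$. The fraction of empty members of $\Xi^+$ is thus at least
$$
\frac{q-4t^2}{q+4t^2}\ge1-\frac{8t^2}{q},
$$
which proves (a).

Finally, $(2t)!\le(4t^2)^t\le q^t$ gives $s\le2q^{2t+1}\le q^{4t}$. Enumerating all $l$ and $\psi$ computes $\mu$ in time $q^{O(t)}$. ∎

### A.6 Proof of Proposition 10

*Proof.* We begin with the parameters and then treat the two kinds of formulas.

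**Parameters.** We have $\log q=\Theta(\ell^{1-2\gamma})$, $\Delta=O(\ell^\gamma)$, $\log L=\Theta(\ell^{1-\gamma})$, and $\log N\ge\ell$. In particular, $q^{2\Delta+2}=2^{O(\ell^{1-\gamma})}=N^{o(1)}$. Also, $D_2=O(q^{1/4}\ell)$. For sufficiently large $\nu$ and all admissible $t$, it follows that
$$
D_2+1\le q,\qquad L\ge q^2,\qquad s\le q^{4t}\le N^{\alpha t},\qquad q\,(N^\alpha+q^{2\Delta+1})\le N^{2\alpha}. \tag{6}
$$
Since $m=2sN^tP^3$, we obtain $\log m=\Theta(t\ell)$. Equation (3) gives $n\le N^{\alpha t}\le m^\alpha$. Every step of the construction takes time $\nu^{O(t)}$.

**Satisfiable formulas.** Take $W$ from Proposition 7(a). From each group, choose one feature with support in $W$, and call the set of chosen features $T$. Let $B$ require value 0 on all features in $T$. It selects at most $N=k$ features.

Every negative data object has a nonempty pattern and hence value 1 on an entire group. It is therefore not a member of $B$.

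A positive data object is a member if its pattern is empty and the polynomial $R_\beta$ of its block has no zero in $W$, because then $T\cap A_\beta=\emptyset$. By Propositions 8(a) and 9(a), the fraction of positive non-members is at most
$$
\frac{8t^2}{q}+\frac{8D_2}{L}\le\frac{8}{\sqrt q}+\frac8q\le q^{-1/3}.
$$

**Unsatisfiable formulas.** Let $B$ be any subgroup. We may assume that it has a member. The interval of each feature then admits only 0, only 1, or both values. Let $T_0$ and $T_1$ be the sets of features of the first and second type.

Call a block *active* if it contains a member of $B$. By Definition 6, every active block $\beta=(\varphi,g)$ satisfies
$$
T_0\cap A_\beta=\emptyset\qquad\text{and}\qquad T_1\setminus A_\beta\subseteq\bigcup_{i\in[q]}G_{\varphi(z_i)}. \tag{7}
$$
Only active blocks contribute to $d(B)$, each by at most $s$ in absolute value. Let $W$ be the union of the supports of the features in $T_0$.

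*Case 1: $|W|>Lw$.* By the first part of Equation (7), the polynomial of an active block has no zero in $W$. By Proposition 8(b), there are at most $N^{\alpha t}P^3$ active blocks. Equations (3) and (6) give
$$
|d(B)|\le sN^{\alpha t}P^3\le N^{3\alpha t}\le m^{4\alpha}.
$$

*Case 2: $|W|\le Lw$.* Let $S_0=\{e\in\mathbb F_N:G_e\cap T_0\ne\emptyset\}$. Proposition 7(b) gives $|S_0|<N^\alpha$.

Next, we construct a small set $S_1\subseteq\mathbb F_N$ such that
$$
T_1\setminus A_\beta\subseteq\bigcup_{e\in S_1}G_e\qquad\text{for every active block }\beta. \tag{8}
$$
Start with $S_1=\emptyset$. While Equation (8) fails, choose an active block $\beta=(\varphi,g)$ and a feature $j\in T_1\setminus A_\beta$ outside $\bigcup_{e\in S_1}G_e$. Record the pair $(\beta,j)$, and add $\varphi(z_1),\dots,\varphi(z_q)$ to $S_1$.

Let $(\beta_1,j_1),(\beta_2,j_2),\dots$ be the recorded pairs. By construction, $j_i\notin A_{\beta_i}$. For $i<l$, the feature $j_l$ belongs to $T_1$ but to none of the $q$ groups of $\beta_i$. The second part of Equation (7) thus forces $j_l\in A_{\beta_i}$. By Proposition 8(c), the process stops after at most $(D_2+1)^{2\Delta}\le q^{2\Delta}$ rounds. Hence, Equation (8) holds with $|S_1|\le q^{2\Delta+1}$.

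Set $S=S_0\cup S_1$. Equation (6) gives $q|S|\le N^{2\alpha}$. Consider an active block $\beta=(\varphi,g)$, and let
$$
I_\varphi=\{i\in[q]:\varphi(z_i)\in S\}.
$$
Since $T_0\cap A_\beta=\emptyset$, a data object of this block with pattern $\xi$ is a member of $B$ if and only if $\bigcup_{i\in\xi}G_{\varphi(z_i)}$ avoids $T_0$ and contains $T_1\setminus A_\beta$. A group $G_e$ with $e\notin S$ meets neither $T_0$ nor $T_1\setminus A_\beta$. Membership therefore depends only on $\xi\cap I_\varphi$. If $|I_\varphi|\le t$, Proposition 9(b) shows that the block contributes exactly zero to $d(B)$.

It remains to count the other blocks. A polynomial in $\Phi$ is determined by its values at any $t$ points. Hence, at most
$$
\binom qt|S|^t\le(q|S|)^t\le N^{2\alpha t}
$$
polynomials $\varphi$ have $|I_\varphi|>t$. Each of them belongs to $P^3$ blocks. Consequently,
$$
|d(B)|\le s\,P^3N^{2\alpha t}\le N^{4\alpha t}\le m^{4\alpha}.
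$$
Both cases give the required bound, so the dataset is $4\alpha$-flat. ∎

### A.7 Proofs of Propositions 11 and 12

In both proofs, we apply Proposition 10 with $\alpha=\gamma=\varepsilon/5$. Then $n\le m^\varepsilon$, and unsatisfiable formulas yield $\varepsilon$-flat datasets.

*Proof of Proposition 11.* Let $t$ be the smallest power of two with $t\ge t_0$. This is a constant, so the reduction runs in polynomial time and $\log m=\Theta(\ell)$. For sufficiently large $\nu$,
$$
q^{-1/3}\le2^{-\ell^{1-2\varepsilon/5}/3}\le2^{-(\log m)^{1-\varepsilon}}.
$$
Thus, satisfiable formulas yield datasets with the claimed separability. ∎

*Proof of Proposition 12.* Let $t$ be the largest power of two with $t\le q^{1/4}$. Then $\log m=\Theta(q^{1/4}\ell)$. Since $\ell=o(q^{1/12})$, we obtain $q^{-1/3}\le1/\log m$ for sufficiently large $\nu$.

Further, $\log\log m=\Theta(\ell^{1-2\varepsilon/5})$ and $\log n=O(\ell)$. Since $(1-2\varepsilon/5)(1+\varepsilon)>1$, we have $\log n\le(\log\log m)^{1+\varepsilon}$ for sufficiently large $\nu$.

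Finally, $\log m=\nu^{o(1)}$. Constructing the dataset and running an algorithm with runtime $2^{(\log m)^{O(1)}}$ would therefore decide 3-SAT in time $2^{\nu^{o(1)}}$. This contradicts the Exponential Time Hypothesis. ∎

### A.8 Proof of Proposition 13

*Proof.* Apply Proposition 11 with parameter $\varepsilon/2$, and let $m$ be sufficiently large. In the separable case, a subgroup with at most $k$ selected features has $d(B)=m_B\ge m/4$. By Equation (1), it has $Q_\theta(B)\ge1/8$. In the flat case, Equation (1) gives $Q_\theta(B)\le m^{\varepsilon/2-\theta}/2$ for every subgroup. The ratio of these bounds is $m^{\theta-\varepsilon/2}/4>m^{\theta-\varepsilon}$, whether or not the constraint is imposed. ∎

### A.9 Proof of Proposition 14

*Proof.* Take an instance of Proposition 11 with parameter $\varepsilon/2$ and a sufficiently large number $m_0$ of data objects. Create $\tau$ copies of each positive data object and $k_0$ copies of each negative one. The new dataset has $m=(k_0+\tau)m_0/2\ge m_0$ data objects.

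Add $k_0$ new binary features. The $i$-th new feature is 1 on the $i$-th copy of each negative data object and 0 elsewhere. The original subgroup requires all new features to be 0. It selects exactly these $k_0$ features, and its members are exactly the positive data objects.

**Separable case.** Use the separating subgroup on the old features, and leave the new features unrestricted. This alternative selects at most $m_0^{\varepsilon/2}\le m^\varepsilon$ features. The fraction of data objects on which it disagrees with the original is at most $2^{-(\log m_0)^{1-\varepsilon/2}}\le2^{-(\log m)^{1-\varepsilon}}$. This gives (a).

**Flat case.** Consider any alternative. If its interval for some new feature excludes 0, it has no positive member. It then agrees with the original on at most $k_0m_0/2$ data objects.

Otherwise, each new feature either admits only 0 and is selected, or admits both values and is not selected. Let $u\ge\tau$ be the number of unselected new features. Let $B$ be the subgroup of the old dataset defined by the alternative's intervals on the old features. The alternative has $\tau m_B^+$ positive and $u\,m_B^-$ negative members. Its number of agreements with the original is therefore
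$$
\tau m_B^++\frac{k_0m_0}{2}-u\,m_B^-\ \le\ \frac{k_0m_0}{2}+\tau\,d(B)\ \le\ \frac{k_0m_0}{2}+\tau m_0^{\varepsilon/2}\ \le\ \frac{k_0m_0}{2}+m^{\varepsilon}.
$$
Dividing by $m$ gives (b). ∎
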